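# Markov Decision Processes with Growing Patience: Sharp Thresholds for the Optimality of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent whose discount factor changes with age plays a game against its future selves. When the discount factor increases to 1, Gan et al. (2023) construct a subgame perfect equilibrium (SPE) that eventually follows an optimal policy. We ask whether every SPE is optimal in the long run, and show that the answer depends on the growth of the effective horizon $H_t$. If $H_t\le t+O(1)$, then every SPE of every finite Markov decision process (MDP) is eventually Blackwell optimal, even if the players randomize and use the history. This fails once $\liminf H_t/t>1$. For pure Markov policies in deterministic communicating MDPs, with smoothly growing horizons, the threshold is much higher. When $H_t=\exp(ct^a)$, every SPE attains the optimal upper average reward in every such MDP if and only if $a<1/2$. From $a=1/2$ on, a folk theorem holds: in a single MDP, every average reward between zero and the optimum is the outcome of an SPE.

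## 1 Introduction

Blackwell (1962) proved that every finite MDP has a policy that is optimal for all discount factors close to 1. Sufficiently patient decision makers therefore agree on what to do, and their common policy maximizes the long-run average reward.

Now consider one agent who becomes more patient with age. At time $t$ it discounts geometrically with a factor $g(t)$, and $g(t)$ increases to 1. Its preferences are time-inconsistent, so, following Strotz (1955) and Pollak (1968), its behavior is described by an SPE of a game with one player per time step. Growing patience is a motivating example for both Lattimore and Hutter (2014) and Gan et al. (2023). The latter construct an SPE by assigning a common optimal policy to all late players and applying backward induction to the others.

This construction predicts the agent's behavior only if there are no substantially different equilibria. One might expect none, since all late players have the same optimal policies. However, they need not rank suboptimal continuations in the same way. A player may make a mistake to avoid a later player's mistake, which is itself made to avoid a still later one. We show that whether such a chain can go on forever depends on the growth of the *horizon* $H_t=1/(1-g(t))$. An agent who gains patience slowly enough ends up optimal. One who gains it quickly may decline a free reward forever.

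### 1.1 Contributions

- We prove that if $H_t\le t+O(1)$, then every SPE of every finite MDP is eventually Blackwell optimal (Theorem 3.1). The construction of Gan et al. then describes all equilibria. The theorem allows randomization and history dependence, and in that generality the coefficient of $t$ is best possible.
- We prove that pure Markov equilibria of deterministic communicating MDPs tolerate much faster growth. For smooth $g$, their upper average reward is optimal if $\log H_t=o(\sqrt t)$, and the averages converge if $\log H_t=o(t^{1/3})$ (Theorem 4.2). Without smoothness, or with randomization, optimality can fail at $H_t=O(t)$.
- We prove a matching folk theorem, which applies to $H_t=\exp(c\sqrt t)$ for every $c>0$ (Theorem 5.1).

### 1.2 Related Work

The closest works are those of Lattimore and Hutter (2014) and Gan et al. (2023). The former prove that an SPE exists under general age-dependent discounting and observe that it need not be unique. The latter construct eventually constant SPEs and prove that deciding whether some SPE starts with a given action (SPE-START) is EXPTIME-hard. Neither describes the set of equilibria when $g(t)\to1$.

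For discounting that does not depend on age, uniqueness and multiplicity were studied by Vieille and Weibull (2002) and Krusell and Smith (2003). Bernheim and Dasgupta (1995) obtain a rate condition for repeated games whose discount factors tend to zero. Hordijk and Tijms (1975) analyze value iteration with discount factors tending to 1, and Allamigeon et al. (2026) bound the discount factor at which Blackwell optimality begins. In these last two settings no player re-evaluates the choices of later selves.

Our folk theorem uses power series with restricted coefficients and prescribed signs. Real zeros of such polynomials are studied by Borwein, Erdélyi and Kós (1999) and Jacob and Nazarov (2024). We borrow two standard devices from this area: Chebyshev peak polynomials and rounding by partial sums (see Güntürk 2005). In our problem the required signs depend on the coefficients being constructed.

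## 2 The Model

Let $\mathcal M=(S,A,R,P,s_{\rm start})$ be a finite MDP with $n=|S|$. After rescaling, rewards lie in $[0,1]$.

### 2.1 Constant Discount Factor and Blackwell Optimality

For a static policy $\pi:S\to A$, let $V^\pi_\gamma$ and $Q^\pi_\gamma$ be the usual value and Q-functions. They are rational in $\gamma$. By Blackwell's theorem, some static policy $\pi^*$ is optimal for all $\gamma$ near 1. Define the *gap*
$$\Delta_\gamma(s,a)=V^{\pi^*}_\gamma(s)-Q^{\pi^*}_\gamma(s,a).$$
Fix $\gamma_B\in(0,1)$ such that each gap is either identically zero or positive throughout $(\gamma_B,1)$. In the first case, $a$ is *Blackwell optimal* at $s$.

### 2.2 Growing Patience as a Game

Throughout, $g:\mathbb N\to[0,1)$ is nondecreasing and tends to 1. We write
$$H_t=\frac1{1-g(t)},\qquad \lambda_t=\log H_t,\qquad \gamma(x)=1-e^{-x},$$
so that $g(t)=\gamma(\lambda_t)$. A *dynamic policy* is a sequence $\boldsymbol\pi=(\pi_t)$ of static policies. Let $V^{\boldsymbol\pi}_{\gamma,t}(s)$ be its $\gamma$-discounted value from state $s$ at time $t$.

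**Definition 2.1 (SPE).** A dynamic policy is an *SPE* if, for all $t$ and $s$, the action $\pi_t(s)$ maximizes
$$R(s,a)+g(t)\sum_{s'}P(s,a,s')V^{\boldsymbol\pi}_{g(t),t+1}(s').$$
A *general SPE* is a randomized, history-dependent policy that, after every history up to time $t$, uses only actions maximizing the $g(t)$-discounted value given the behavior of the later players.

Thus an SPE is pure and Markov, as in Gan et al. (2023), and every SPE is a general SPE. Let
$$\bar R_T=\frac1T\,\mathbb E\sum_{t<T}R(s_t,a_t)$$
be the average reward from $s_{\rm start}$. A deterministic MDP is *communicating* if its transition graph is strongly connected. Its optimal long-run average reward $\rho$ is then the largest mean reward of a cycle.

### 2.3 An Illustrating Example

Let $\mathcal K_n$ be the MDP on states $0,\dots,n-1$ in which the agent freely chooses the next state. The reward is 1 in state 0 and zero elsewhere, so $\rho=1$.

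**Proposition 2.2.** *There is an increasing $g$, with $H_t\le243t$ for $t\ge1$, for which $\mathcal K_2$ has an SPE with $\limsup\bar R_T=9/10$.*

*Proof.* Put $x_u=(-1)^k$ on the block $9^k\le u<9^{k+1}$. From either state, let the agent change state exactly when a new block begins. The two resulting trajectories earn $(1\pm x_u)/2$, and both have upper average $9/10$. Player $t$ is indifferent between them if $g(t)$ is a root of $F_t(\gamma)=\sum_{u>t}x_u\gamma^u$.

Let $\gamma_i=1-9^{-i}/3$. Under the weights $(1-\gamma_i)\gamma_i^u$, block $i$ has weight at least $2/3-e^{-3}>1/2$. So for $t$ in block $k$, the function $(-1)^kF_t$ is negative at $\gamma_{k+1}$ and positive at $\gamma_{k+2}$. Let $g(t)$ be its least root between these points, and let $g(0)=0$. Within a block, $(-1)^kF_t=(-1)^kF_{t-1}-\gamma^t$, so the least root increases. It also increases between blocks, and $H_t\le3\cdot9^{k+2}\le243t$. ∎

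## 3 Optimality of All Equilibria

No such example exists when the horizon is at most the agent's age.

**Theorem 3.1.** *Suppose that $H_t\le t+O(1)$. In every finite MDP, every general SPE uses only Blackwell optimal actions at all times $t$ with $g(t)>\gamma_B$.*

### 3.1 Proof of Theorem 3.1

The idea is to show that each player's regret is smaller than every power of $1/H_t$, up to a logarithm. Fix a general SPE. For a history $h$ ending at time $t$, let $D_h(x)$ be the value of $\pi^*$ minus the value of the equilibrium after $h$, both at discount factor $\gamma(x)$. Telescoping gives
$$D_h(x)=\mathbb E\Big[\sum_{k\ge0}\gamma(x)^k\Delta_{\gamma(x)}(s_{t+k},a_{t+k})\,\Big|\,h\Big].\tag{1}$$
Player $t$ could play $\pi^*(s_t)$, whose gap is zero. Hence $h$ has a one-step extension $h'$ with
$$D_h(\lambda_t)\le g(t)\,D_{h'}(\lambda_t).\tag{2}$$
The next lemma compares how different players evaluate the same regret.

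**Lemma 3.2.** *There is a constant $B$ such that, for every integer $j$, the function $Z_h(x)=\exp(jx-Be^{-x})D_h(x)$ satisfies*
$$Z_h'\ge c\min\{Z_h,\ e^{-x}Z_h^2\}-C$$
*for all large $x$, uniformly in $h$, with constants $c,C>0$ depending on $j$. If $j$ is large enough, then $Z_h'\ge0$ for all large $x$.*

*Proof.* Put $H=e^x$. Each nonzero gap is rational in $H$. It is therefore $\Theta(H^{-m})$ for an integer $m$, its *order*, and its logarithmic derivative in $x$ is $-m+O(1/H)$. For large $B$, the scaled gap $\delta=\exp(jx-Be^{-x})\Delta$ thus satisfies $\delta'\ge(j-m)\delta$. Since $\gamma(x)$ increases, the last assertion follows.

Split $Z_h=Z_<+Z_=+Z_>$ according to whether the order in (1) is below, equal to, or above $j$. Then $Z_<'\ge Z_<$. Scaled gaps of order above $j$ are $O(1/H)$, so $Z_>=O(1)$ and $Z_>'\ge-O(1)$.

Write $Z_==\sum_k\gamma^ke_k$, where $0\le e_k\le C_0$ and $e_k'\ge0$. The terms with $k<k_0=\lfloor Z_=/(2C_0)\rfloor$ contribute at most $Z_=/2$. Using $Z_=\le C_0H$, we get
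$$Z_='\ge\frac1H\sum_kk\gamma^ke_k\ge\frac{k_0Z_=}{2H}\ge\frac{Z_=^2}{4C_0H}-\frac{C_0}2.$$
Either $Z_h=O(1)$, or one of $Z_<$ and $Z_=$ is at least $Z_h/3$. The inequality holds in each case. ∎

Choose $b\ge2$ with $H_t\le t+b$, and put $n_t=t+b-1$. Then $g(t)\le n_t/n_{t+1}$. Starting from a history $h_t$ with $t$ large, choose $h_{t+1},h_{t+2},\dots$ by (2), and set $\xi_u=Z_{h_u}(\lambda_u)/n_u$. We have
$$Z_{h_{u+1}}(\lambda_u)\ge n_{u+1}\xi_u.\tag{3}$$

We claim that for every $j\ge-1$,
$$Z_h(\lambda_t)=O(\log t)\quad\text{uniformly over histories $h$ ending at time }t.\tag{4}$$
For $j=-1$ this follows from $D_h(x)\le e^x$. Suppose it holds for $j-1$, which gives the bound $O(H_t\log t)$ for $j$.

Summation by parts gives
$$\sum_{u\ge t}\frac{\lambda_{u+1}-\lambda_u}{n_{u+1}}\le\sum_{u\ge t}\frac{\lambda_{u+1}}{n_{u+1}^2}=O\Big(\frac{\log t}t\Big).$$
Suppose that $Z_{h_t}(\lambda_t)$ exceeds a sufficiently large multiple of $\log t$. By (3) and $Z'\ge-C$, there is then $c_1>0$ such that
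$$Z_{h_{u+1}}(x)\ge c_1n_{u+1}\qquad(u\ge t,\ \lambda_u\le x\le\lambda_{u+1}).$$
On these intervals $e^x\le2n_{u+1}$. For large $u$, Lemma 3.2 therefore gives $Z_{h_{u+1}}'\ge c_2Z_{h_{u+1}}$ with a fixed $c_2\in(0,1)$. Hence $\xi_{u+1}\ge\xi_u(H_{u+1}/H_u)^{c_2}$, and $Z_{h_u}(\lambda_u)=\Omega(uH_u^{c_2})$. Since $H_u=O(u)$, this contradicts the bound $O(H_u\log u)$. This proves (4).

Now take $j$ so large that $Z'\ge0$. The sequence $\xi_u$ is nondecreasing by (3) and tends to zero by (4), so $\xi_t=0$. By (1), only Blackwell optimal actions are used at large times. Backward induction with (1) and (2) extends this to every $t$ with $g(t)>\gamma_B$. ∎

**Corollary 3.3.** *If $g$ is computable and rational-valued and $H_t\le t+O(1)$, then SPE-START is decidable for MDPs with rational data.*

*Proof.* Compute $\pi^*$, a valid $\gamma_B$, and a time $T$ with $g(T)>\gamma_B$. Playing $\pi^*$ from $T$ on is an equilibrium of that subgame. By Theorem 3.1 and (1), every SPE has continuation value $V^{\pi^*}_\gamma$ at time $T$, for every $\gamma$. It remains to enumerate the ways of breaking ties in backward induction from $T$. ∎

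### 3.2 Tightness

With history dependence, the coefficient of $t$ cannot be increased.

**Proposition 3.4.** *If $\liminf H_t/t>1$, then some one-state MDP has a general SPE whose long-run average reward is suboptimal.*

Randomization alone also destroys optimality at a linear horizon.

**Proposition 3.5.** *Let $g(t)=1-c/t$ for $t\ge1$, with $c>0$ sufficiently small. Then $\mathcal K_3$ has a general SPE that depends only on the time and the state and satisfies $\bar R_T\to1/3$.*

Proofs not given in the main text are in the appendix.

## 4 Long-Run Optimality Beyond Linear Horizons

The examples so far use an irregular $g$, memory, or randomization. We now exclude all three.

**Definition 4.1 (Smoothness).** Let $\eta_t=\lambda_t-\lambda_{t-1}$. The function $g$ is *smooth* if $\eta_t>0$ eventually and $\eta_{t+1}/\eta_t=1+O(1/t)$.

Examples are $H_t=Ct^p$ and $H_t=\exp(ct^a)$.

**Theorem 4.2.** *Let $g$ be smooth with $H_t=\Omega(t)$, and consider any SPE of a deterministic communicating MDP.*

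1. *If $\log H_t=o(\sqrt t)$, then $\limsup\bar R_T=\rho$.*
2. *If $\log H_t=o(t^{1/3})$, then $\lim\bar R_T=\rho$.*

### 4.1 Proof of Theorem 4.2

Consecutive players value the future slightly differently, and the difference acts as a subsidy that can pay for mistakes. We show that the subsidy changes slowly, and that it cannot stay at a small positive level. A large subsidy must then persist for many horizons, which leads to a contradiction.

Smoothness gives $\eta_w/\eta_t\to1$ for $w-t=o(t)$, and
$$\eta_t=O(\lambda_t/t)=o(t^{-1/2}).$$
Let $S_t$ be the cyclic class of the graph occupied at time $t$, so $S_t=S$ in the aperiodic case. At time $t$ we consider only states in $S_t$. Fix $L_0\ge1$ such that every state of $S_t$ has a walk of length $L_0$ to every state of $S_{t+L_0}$. A *track* is a walk that follows the SPE from some time and state. Tracks that meet coincide afterwards.

Write $f_t(s;x)=V^{\boldsymbol\pi}_{\gamma(x),t}(s)$, and define
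$$v_t(s)=f_t(s;\lambda_t),\qquad z_t(s)=f_t(s;\lambda_{t-1})-f_t(s;\lambda_t),\qquad y_t(s)=z_t(s)-\min_{S_t}z_t.$$
We call $y_t$ the *subsidy*. For every edge $s\to s'$ with reward $r$, the SPE condition reads
$$v_t(s)\ge r+g(t)\big(v_{t+1}(s')+z_{t+1}(s')\big),\tag{5}$$
with equality on tracks. Let $\operatorname{sp}$ denote the maximum minus the minimum over $S_t$. Compare a track of length $L_0$ with a walk from another state to the same endpoint. Then (5) gives
$$\operatorname{sp}v_t\le L_0\Big(1+\max_{1\le k\le L_0}\operatorname{sp}z_{t+k}\Big).\tag{6}$$

Let $\mathbb D_t$ be the complex disc $|x-\lambda_t|\le1$. A time $u$ is *regular* if the following holds with $\ell=\lceil\sqrt u\rceil$: whenever $|w-u|\le3\ell$ and $s\in S_w$, some track $\alpha$ starting at time $u-3\ell$ satisfies
$$|f_w(s;x)-f_w(\alpha_w;x)|\le3u\quad\text{on }\mathbb D_w.$$
A set of times is *calm* if, as $u\to\infty$ in the set,

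- eventually $\operatorname{sp}z_u\le3$ and $\operatorname{sp}v_u\le4L_0$;
- for any two tracks $\alpha,\beta$, the difference $z_t(\alpha_t)-z_t(\beta_t)$ changes by $o(1)$ from $t=u$ to $t=u+1$.

**Lemma 4.3.** *The set of regular times is calm. If $\lambda_t=o(t^{1/3})$, the set of all times is calm.*

Define $t_0=1$ and $t_{j+1}=t_j+\lceil H_{t_j}\rceil$. Then $t_{j+1}\ge(1+c_0)t_j$ for some $c_0>0$.

**Lemma 4.4.** *Fix $J$. For infinitely many $j$, every time in $E_j=[t_{j+1},t_{j+J+1}]$ is regular, and there is a set of "main" tracks starting at $t_j$ with the following property. Uniformly over $w\in E_j$ and $s\in S_w$, some main track $\alpha$ satisfies $z_w(s)=z_w(\alpha_w)+o(1)$.*

Choose $\zeta\in(0,1]$ so that every simple cycle has mean either $\rho$ or at most $\rho-\zeta$.

**Lemma 4.5.** *There is a constant $C$, depending only on the MDP, with the following property. Fix $L$, and let $u\to\infty$ with $[u,u+L]$ inside a calm set. Suppose that some track has subsidy $o(1)$ throughout this interval. Then, eventually, every track $\alpha$ satisfies, with $y=y_u(\alpha_u)$,*
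$$\big|\text{reward of $\alpha$ in these $L$ steps}-(\rho-y)L\big|\le C,\qquad y(\zeta-y)\le C/L.$$

*Proof.* The $O(1)$ terms below do not depend on $L$. Since the spans are bounded,
$$g(t)\big(v_{t+1}(s)+z_{t+1}(s)\big)=v_{t+1}(s)+y_{t+1}(s)+c_t+o(1),$$
with $c_t$ independent of $s$. Define the *score* of a walk on the interval as its total reward plus $\sum_{u<t\le u+L}y_t(s_t)$. Summing (5) shows that every track has score within $O(1)$ of the maximum score.

The track with subsidy $o(1)$ scores at most $\rho L+O(1)$. A walk around an optimal cycle scores at least $\rho L-O(1)$. So the maximum score is $\rho L+O(1)$. By calmness, $\alpha$ has subsidy $y+o(1)$ throughout, which gives the first bound.

Call a state *critical* if it lies on an optimal simple cycle. A walk around such a cycle earns $\rho L-O(1)$, so its total subsidy is $O(1)$. Boundedly many such walks cover all pairs $(t,s)$ in the interval with $s\in S_t$ critical. If $\alpha$ visits critical states $m$ times, it follows that $ym=O(1)$.

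Cutting $\alpha$ at these visits shows that its reward is at most $(\rho-\zeta)L+O(m+1)$. Hence $(\zeta-y)L\le O(m+1)$. Multiplying by $y\le3$ gives the second bound. ∎

**Part 1.** Fix $0<\theta<\zeta/8$ and $L>2C/(\theta\zeta)$. Take $J$ large, and let $j\to\infty$ as in Lemma 4.4. On $E_j$,
$$y_t(\alpha_t)=\max_{\beta\text{ main}}\big(z_t(\alpha_t)-z_t(\beta_t)\big)+o(1).$$
So the subsidy of each track changes by $o(1)$ per step, and at each time some main track has subsidy $o(1)$. Lemma 4.5 thus applies throughout $E_j$, apart from its last $L$ steps, which we discard. It excludes subsidies in $[\theta,\zeta/2]$. Each main track is therefore either always *low* (below $\theta$) or always *high* (above $\zeta/2$), and at least one is low.

Suppose that one is high. In every block of $L$ steps, the low track earns at least $(\zeta/2-3\theta)L\ge\zeta L/8$ more. For $u=t_{j+1}$, the interval has length at least $JH_u-L$. Player $u$'s values of the two tracks thus differ by at least
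$$H_u\Big(\tfrac\zeta8(1-e^{-J})-e^{-J}-o(1)\Big).$$
For large $J$ this contradicts $\operatorname{sp}v_u\le4L_0$.

So all main tracks are low, and
$$\operatorname{sp}z_t\le\theta+o(1)\quad\text{on }E_j.\tag{7}$$
By Lemma 4.5, every track earns at least $\rho-3\theta$ per step on average over $E_j$. For $T=t_{j+J+1}$ we obtain
$$\bar R_T\ge\rho-3\theta-(1+c_0)^{-J}-o(1).$$
Since $\theta$ can be arbitrarily small and $J$ arbitrarily large, Part 1 follows.

**Part 2.** Now the set of all times is calm, so $\operatorname{sp}z_t\le\operatorname{sp}z_{t+1}+o(1)$. Suppose that $\operatorname{sp}z_t\ge\theta$ infinitely often, for some $\theta\in(0,\zeta/8)$. By (7) applied with $\theta/2$, there are arbitrarily late and long intervals on which $\operatorname{sp}z_t<\theta$. Let $u$ be the last time before such an interval with $\operatorname{sp}z_u\ge\theta$. Then $u\to\infty$ and $\operatorname{sp}z_u=\theta+o(1)$.

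Take the tracks from a maximizer and a minimizer of $z_u$. For any fixed $L$, their $z$-values differ by $\theta+o(1)$ during the next $L$ steps, while the span stays below $\theta$. So the second track has subsidy $o(1)$. Lemma 4.5 gives $\theta(\zeta-\theta)\le C/L+o(1)$, which is false for large $L$.

Hence $\operatorname{sp}z_t\to0$, and Lemma 4.5 with $L$ arbitrarily large gives $\bar R_T\to\rho$. ∎

## 5 A Folk Theorem for Rapidly Growing Patience

The rate $\sqrt t$ in Theorem 4.2 cannot be improved.

**Theorem 5.1.** *Suppose that $\liminf_t(\lambda_{t+1}^2-\lambda_t^2)>0$. There is a deterministic communicating MDP, with rewards in $\{0,1\}$ and $\rho>0$, such that for every $\theta\in[0,1]$ some SPE satisfies $\bar R_T\to\theta\rho$.*

Theorems 4.2 and 5.1 together give the threshold.

**Corollary 5.2.** *Let $H_t=\exp(ct^a)$ with $a,c>0$. Every SPE of every deterministic communicating MDP satisfies $\limsup\bar R_T=\rho$ if and only if $a<1/2$.*

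### 5.1 Proof of Theorem 5.1

We construct two reward streams with the same average, which nearby players rank in prescribed and opposite ways.

**The MDP.** Let $q$ be a large integer. Time is divided into rounds of $Q=6q$ steps, with phases $0,\dots,Q-1$. The agent spends each round in a *lane* $i\in\{0,1\}$ and makes two decisions:

- at phase $3iq$, it chooses a prize $b\in\{0,1\}$, which is paid in the last step of the round;
- at phase $(3i+1+b)q$, it chooses the lane for the next round.

The state records the lane, the phase and the choices made in the current round. Play starts at phase 0. The MDP is communicating and $\rho=1/Q$. Choosing $b=1$ costs nothing and leaves both lanes available, but it changes which player selects the lane.

Decisions occur at times $mq$. Let $\beta_m=g(mq)^Q$ be that player's discount factor per round, and for large $m$ write $\beta_m=\exp(-e^{-a_m})$. Since $-\log(1-\varepsilon)/\varepsilon$ decreases to 1 as $\varepsilon\downarrow0$, we have
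$$a_m\sim\lambda_{mq},\qquad a_{m+1}-a_m\ge\lambda_{(m+1)q}-\lambda_{mq}.$$
By choosing $q$ large, we can therefore make $a_{m+1}^2-a_m^2$ eventually exceed any given constant.

**Lemma 5.3.** *There is an absolute constant $\Lambda$ such that the following holds if $a_m\to\infty$ and eventually $a_{m+1}^2-a_m^2\ge\Lambda$. For some $m_0$, there are polynomials $P_m(\beta)=\sum_{j>m}p_{m,j}\beta^j$, $m\ge m_0$, with*
$$\sum_m\max_j|p_{m,j}|\le1,\qquad P_m(\beta_m)-\sum_{k\ne m}|P_k(\beta_m)|\ge m+4.$$

**The reward streams.** We define prizes $b_{i,j}$ and signs $\sigma_m\in\{\pm1\}$ by recursion on the round $j$. The sign $(-1)^i$ will indicate a preference for lane $i$. Using only signs from earlier rounds, set
$$p_j=\sum_{m_0\le m<j}\sigma_mp_{m,j},\qquad w_{i,j}=\theta(1-|p_j|)+\max\{(-1)^ip_j,0\}\in[0,1].$$
Round these numbers by partial sums:
$$b_{i,j}=\Big\lfloor\sum_{k\le j}w_{i,k}\Big\rfloor-\Big\lfloor\sum_{k<j}w_{i,k}\Big\rfloor\in\{0,1\}.$$
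Then define the six signs of round $j$ by
$$\sigma_{6j+3i}=\sigma_{6j+3i+1+b_{i,j}}=(-1)^i,\qquad\sigma_{6j+3i+2-b_{i,j}}=-(-1)^i.\tag{8}$$

By dominated convergence $p_j\to0$, so both prize sequences have average $\theta$. The partial sums of $b_{i,j}-w_{i,j}$ lie in $[-1,0]$, and $w_{0,j}-w_{1,j}=p_j$. Summation by parts gives, for $0<\beta<1$,
$$\Big|\sum_j(b_{0,j}-b_{1,j})\beta^j-\sum_k\sigma_kP_k(\beta)\Big|\le1.$$
Let $m\ge m_0$ and $j=\lfloor m/6\rfloor$. Apply Lemma 5.3, remove the first $j+1\le m+1$ terms, and divide by $\beta_m^j$. This yields
$$\sigma_m\sum_{k>j}(b_{0,k}-b_{1,k})\beta_m^{k-j}\ge2.\tag{9}$$
So player $mq$ prefers the future of the lane indicated by $\sigma_m$, by at least twice the value of a unit prize in the current round.

**The equilibrium.** In lane $i$ of a late round $j$, choose the prize $b_{i,j}$. After that prize has been chosen, stay in lane $i$. After the other prize has been chosen, change lanes.

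By (8) and (9), the player who should stay prefers lane $i$, and the player who should change prefers the other lane. The player who chooses the prize gains at most one unit by deviating and loses at least two through the change of lane. All three decisions are strictly optimal.

Complete the earlier rounds by backward induction. Pairs $(t,s)$ whose phase differs from $t\bmod Q$ form a separate game, on which we use any SPE (one exists by Lattimore and Hutter 2014 or Gan et al. 2023). The agent eventually stays in one lane, so $\bar R_T\to\theta/Q$. ∎

## 6 Conclusion

Whether growing patience makes an agent optimal depends on its speed. For general equilibria of finite MDPs the threshold is $H_t=t$. For pure Markov equilibria of deterministic communicating MDPs under smooth growth, it is $H_t=\exp(\Theta(\sqrt t))$.

Two questions remain open. We do not know whether the averages in Theorem 4.2 must converge when $\log H_t$ lies between $t^{1/3}$ and $t^{1/2}$. For pure Markov equilibria with random transitions and smooth $g$, our results only place the threshold between $t$ and $\exp(\Theta(\sqrt t))$.

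## A Tightness of Theorem 3.1

**Proof of Proposition 3.4.** We use punishments that restart after each deviation, as in Abreu (1988). Let $H_t\ge(1+\kappa)t$ eventually, with $\kappa>0$. Choose an integer $q$ and a number $b>0$ such that
$$(1+1/q)\exp\Big(-\frac1{q(1+\kappa)}\Big)>1+b.$$
Before rescaling, the actions have costs $0$ and $b+i/q$ for $0\le i\le q$.

Players before a large time $T$ choose cost 0. At a time $u\ge T$, prescribe the cost $b$ plus the length of $[u,u+1]\cap[0,E]$. Here $E=(1+1/q)(d+1)$ if the latest deviation since $T$ occurred at time $d$, and $E=0$ if there was none.

A deviation at time $t\ge T$ saves at most $1+b$. It moves $E$ from at most $(1+1/q)t$ to $(1+1/q)(t+1)$, which adds a cost of at least $1+1/q$ within the next $t/q+2$ steps. The discounted loss is at least $(1+1/q)g(t)^{t/q+2}>1+b$. So this is a general SPE, and on its path the agent pays $b$ forever. ∎

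**Proof of Proposition 3.5.** Let $G(\nu)=\int_1^\infty e^{-c(v-1)}v^\nu\,dv$. Integration by parts gives
$$a\,c^ae^{-c}G(a-1)=\int_c^\infty e^{-x}x^a\,dx-c^ae^{-c}.$$
With $a=w/\log(1/c)$, the right side tends to $1-e^{-w}$ locally uniformly as $c\to0$. By Hurwitz's theorem at $w=2\pi i$, for small $c$ the function $G$ has a zero $\mu$ with $|\mu+1|<1/4$.

On the other hand, $G$ has no zero with $\operatorname{Re}\nu\le-1$. Indeed, substituting $v=e^y$ gives $G(\nu)=\int_0^\infty k(y)e^{iy\operatorname{Im}\nu}dy$ with $k$ positive and strictly decreasing. This is positive for real $\nu$ and has nonzero imaginary part otherwise.

The Euler–Maclaurin formula gives a full asymptotic expansion
$$\sum_{u>t}g(t)^{u-t}u^\nu\sim t^{\nu+1}\big(G(\nu)+G_1(\nu)t^{-1}+\cdots\big).$$
Since $G(\mu)=0$ and $G(\mu-k)\ne0$ for $k\ge1$, we can choose $\tilde a_u=u^\mu+c_1u^{\mu-1}+\dots+c_4u^{\mu-4}$ so that
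$$e_t=\sum_{u>t}g(t)^{u-t}\tilde a_u=O(t^{-4}).$$
For $c<1/2$, the equation
$$g(t)B_t=-e_t+\frac ct\sum_{u>t}g(t)^{u-t}B_u$$
has a solution by contraction in the norm $\sup_tt^4|B_t|$. Then $a_u=\tilde a_u+B_{u-1}-B_u$ satisfies
$$\sum_{u>t}g(t)^{u-t}a_u=0,\qquad \frac{a_{u+1}}{a_u}=1+\frac\mu u+O(u^{-2}).$$

Let $\omega=e^{2\pi i/3}$. For large $u$, the ratio $a_{u+1}/a_u$ lies in the triangle with vertices $1,\omega,\omega^2$. Let player $u$ move from $s$ to $s+k\bmod3$, with $k$ random and $\mathbb E\,\omega^k=a_{u+1}/a_u$. The reward is $(1+2\operatorname{Re}\omega^s)/3$, and
$$\mathbb E[\omega^{s_u}\mid s_{t+1}=s]=\omega^sa_u/a_{t+1}.$$
So every late player is indifferent among all actions. Complete the policy by backward induction. Since $a_u\to0$, the average reward tends to $1/3$. ∎

## B Lemmas for Theorem 4.2

For a pair $p=(s,s')\in S_t^2$, let $\Phi_{t,p}(x)=f_t(s;x)-f_t(s';x)$, and let $I_t=[\lambda_{t-1},\lambda_t]$. Then
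$$z_t(s)-z_t(s')=-\int_{I_t}\Phi_{t,p}'.\tag{10}$$
For large $t$ we have $|\gamma(x)|\le1-1/(6H_t)$ on $\mathbb D_t$. So $\Phi_{t,p}$ is analytic and $O(H_t)$ there.

Suppose that the tracks from $p$ reach the pair $p'$ at time $w$. Let $d_\tau\in[-1,1]$ be the difference of their rewards at time $\tau$. With $\gamma=\gamma(x)$,
$$\Phi_{t,p}=\sum_{k<w-t}\gamma^kd_{t+k}+\gamma^{w-t}\Phi_{w,p'}.\tag{11}$$
Differentiate, using $\gamma'=1-\gamma$ and $|\Phi|\le1/(1-\gamma)$. For real $x>0$ this gives
$$|\Phi_{t,p}'-\gamma^{w-t}\Phi_{w,p'}'|\le2(w-t).\tag{12}$$

We also use the Markov and Bernstein inequalities (see Borwein and Erdélyi 1995). If a real polynomial $P$ of degree $d$ is bounded by 1 on $[-1,1]$, then $|P'(x)|\le\min\{d^2,\ d/\sqrt{1-x^2}\}$ there.

### B.1 Proof of Lemma 4.3

For the first assertion, let $u$ be regular, $\ell=\lceil\sqrt u\rceil$ and $W=[u-3\ell,u+3\ell]$. For the second, let $\ell=\lceil u^{2/3}\rceil$ and $W=[u,u+3\ell]$. Write $\lambda=\lambda_u$, $\eta=\eta_u$ and $r=\ell\eta$. In both cases $r=o(1)$, $\ell=o(H_u)$, and $\eta_w\sim\eta$ on $W$. Define
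$$\omega(x)=\exp\Big(-\frac{2\lambda(x-\lambda)^2}{r^2}\Big),\qquad M=\max_{w\in W,\ p\in S_w^2,\ x\in I_w}\eta\,|\Phi_{w,p}'(x)|\,\omega(x).$$
On $|x-\lambda|\le4r$ we have $\omega'/\omega=O(\lambda/r)$. So $\omega$ changes by a factor $1+o(1)$ over distances $O(\eta)$.

*Step 1: slopes vary slowly.* Let $w\in W$ and $p\in S_w^2$. Let $x,x'\ge\lambda_{w-1}$ lie within $3r/2$ of $\lambda$, with $|x-x'|=O(\eta)$. We claim that
$$\eta\,|\Phi_{w,p}'(x)-\Phi_{w,p}'(x')|=o\Big(\frac{M+1}{\omega(x)}\Big).\tag{13}$$

For $t\in W$ and any pair $p\in S_t^2$, put $\Psi=\eta\,\Phi_{t,p}'\,\omega$. By (12), $|\Psi|\le M+1$ on $[\lambda_{t-1},\lambda+2r]$. On the complex disc of radius $8r$ about $\lambda$ we have $|\Psi|\le e^{O(\lambda)}$. Hence, on the disc of radius $4r$, a Taylor polynomial of degree $O(\lambda)$ approximates $\Psi$ within 1 and its derivative approximates $\Psi'$ within $1/r$.

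For the second assertion, take $t=w$. The interval $[\lambda_{w-1},\lambda+2r]$ has length at least $r/2$, so Markov's inequality gives $\Psi'=O(\lambda^2(M+1)/r)$ on it. Therefore
$$\eta^2|\Phi_{w,p}''|\,\omega=O(\lambda^2/\ell)(M+1)=o(M+1),$$
which proves (13).

For the first assertion, take $t=u-3\ell$. The interval now contains $[\lambda-2r,\lambda+2r]$. Within $3r/2$ of $\lambda$, Bernstein's inequality gives
$$\eta^2|\Phi_{t,p}''|\,\omega=O(\lambda/\ell)(M+1)=o(M+1).$$
So (13) holds for pairs at time $t$. By (12) and $\gamma^{6\ell}=1-o(1)$, it also holds for pairs at time $w$ that lie on tracks starting at $t$. By regularity, the function $\Phi$ of any other pair at time $w$ differs from one of these by a function that is $O(u)$ on $\mathbb D_w$. By Cauchy's estimate, this contributes $O(u\eta^2)=o(1)$ to (13).

*Step 2: eventually $M\le2$.* Suppose that $M>2$, attained at $(w,p,x)$. Then $|x-\lambda|\le r$, since otherwise $M=O(\eta H_ue^{-2\lambda})=o(1)$. Put $B=M/\omega(x)>2$ and $L=10L_0$.

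By (13), $\eta\Phi_{w,p}'$ has constant sign and magnitude $(1+o(1))B$ on $[\lambda_w,\lambda_{w+L}]$. By maximality and (10), $\operatorname{sp}z_{w+k}\le(1+o(1))B$ for $0\le k\le L+L_0$. So (6) bounds both $\operatorname{sp}v_w$ and $\operatorname{sp}v_{w+L}$ by $2L_0B$. Using (11),
$$(10-o(1))L_0B\le|\Phi_{w,p}(\lambda_{w+L})-\Phi_{w,p}(\lambda_w)|\le L+4L_0B\le9L_0B,$$
a contradiction.

*Step 3: calmness.* Within $O(\eta)$ of $\lambda$ we have $\omega=1-o(1)$. So $\operatorname{sp}z_{u+k}\le3$ for $0\le k\le L_0$, and (6) gives $\operatorname{sp}v_u\le4L_0$. For two tracks through a pair $p$ at time $u$, equations (10), (12) and (13) show that their $z$-differences at times $u$ and $u+1$ both equal $-\eta\Phi_{u,p}'(\lambda)+o(1)$. ∎

### B.2 Proof of Lemma 4.4

Let $N(t,w)$ be the number of states occupied at time $w$ by the tracks starting at time $t$. These sets of states grow with $t$, and $N(t,w)$ is nonincreasing in $w$.

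*Step 1: irregular times are rare.* Let $u\in[T,2T]$ and $\ell=\lceil\sqrt u\rceil$. Suppose that $N(u-3\ell,3T)=N(u+3\ell,3T)$. Then every track starting within $3\ell$ of $u$ meets, by time $3T$, a track starting at $u-3\ell$. Their values differ by at most $3T\le3u$ whenever $|\gamma|<1$, so $u$ is regular.

Since $N(\cdot,3T)$ changes at most $n$ times, only $O(\sqrt T)$ times in $[T,2T]$ are irregular. Let $\delta(\tau)\ge0$ be the distance from $\tau$ to the first regular time at or after $\tau$. Then $\delta(\tau)=O(\sqrt\tau)$ and $\sum_{\tau\le T}\delta(\tau)=O(T)$. Summation by parts and $H_w=\Omega(w)$ give
$$\frac1{H_w}\sum_{k\ge1}\Big(1-\frac1{6H_w}\Big)^{k-1}\delta(w+k)=O\Big(\frac{w+H_w}{H_w}\Big)=O(1).\tag{14}$$

*Step 2: tracks that meet within boundedly many horizons.* Fix $J'$ and let $j$ be large. Suppose that the tracks from a pair $p$ at time $w\ge t_j$ meet by time $t_{j+J'}$. We claim that
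$$\Phi_{w,p}=O(\sqrt w)\text{ on }\mathbb D_w,\qquad\Phi_{w,p}'=O(1)\text{ on }I_w,\tag{15}$$
with constants depending on $J'$.

Let $Y(\tau)=\sum_{k\ge\tau}d_k$ be their remaining undiscounted reward difference. It changes by at most 1 per step and vanishes from $t_{j+J'}$ on. If the tracks are at $p'$ at time $\tau$, then
$$\Phi_{\tau,p'}=Y(\tau)-\sum_{k\ge1}(1-\gamma)\gamma^{k-1}Y(\tau+k).\tag{16}$$
For regular $\tau$, Lemma 4.3 gives $|\Phi_{\tau,p'}(\lambda_\tau)|\le4L_0$. Let $X\ge1$ be geometric with mean $H_\tau$, and let $\tau'$ be the first regular time at or after $\tau+X$. By (14) and (16),
$$|Y(\tau)|\le C_1+\mathbb E|Y(\tau')|$$
for a constant $C_1$. If $\tau\ge t_i$, then $\tau'\ge t_{i+1}$ with probability at least $(1-1/H_\tau)^{H_\tau}\ge1/4$.

Let $m_i$ be the maximum of $|Y|$ over regular times $\tau\ge\max\{w,t_i\}$. We obtain
$$m_i\le C_1+\tfrac34m_i+\tfrac14m_{i+1},\qquad m_{j+J'}=0.$$
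Hence $|Y(\tau)|\le4C_1J'+\delta(\tau)$ for all $\tau\ge w$. By (14) and (16), $\Phi_{w,p}-Y(w)=O(1)$ on $\mathbb D_w$. Together with $Y(w)=O(\sqrt w)$ and Cauchy's estimate, this gives (15).

*Step 3: the main tracks.* The positive integers $\limsup_iN(t_i,t_{i+m})$ are nonincreasing in $m$. They therefore equal a constant $k$ for all $m\ge J_0$, for some $J_0$. Put $J'=J+J_0+2$. For infinitely many $j$,
$$N(t_j,t_{j+J'})=k,\qquad N(t_{j+J+2},t_{j+J'})\le k.$$
For such $j$, take as main tracks $k$ tracks from time $t_j$ that are still distinct at $t_{j+J'}$. Every track starting in $[t_j,t_{j+J+2}]$ meets a main track by time $t_{j+J'}$, so (15) applies.

Since $t_{i+1}\ge(1+c_0)t_i$, the window $[u-3\ell,u+3\ell]$ of each $u\in E_j$ lies in $[t_j,t_{j+J+2}]$. The first bound in (15) shows that $u$ is regular. The second, with (10), gives $z_w(s)=z_w(\alpha_w)+O(\eta_w)$. ∎

## C Peak Polynomials

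**Proof of Lemma 5.3.** For large $m$, let $h_m=\lceil e^{a_m}\rceil$ and $y_m=\beta_m^{h_m}\in[e^{-2},e^{-1}]$. Choose an odd integer $d_m\in[a_m/20,\ a_m/16]$. With $T_d$ the Chebyshev polynomial of degree $d$, define
$$K_m(y)=y\left(\frac{T_{d_m}(y-y_m)}{d_m(y-y_m)}\right)^2,\qquad P_m(\beta)=e^{a_m/2}\,\frac{1+\beta+\dots+\beta^{h_m-1}}{h_m}\,K_m(\beta^{h_m}).$$
These are polynomials because $T_{d_m}$ is odd. Since $a_m^2\ge\Lambda m-O(1)$, every monomial of $P_m$ has degree at least $h_m>m$ for large $m$.

*Coefficients.* The absolute values of the coefficients of $T_d$ sum to at most $3^d$. Those of $K_m$ therefore sum to at most $36^{d_m}\le e^{a_m/4}$. So $|p_{m,j}|\le e^{-a_m/4}$, and the first bound holds for large $m_0$.

*Diagonal terms.* Since $|T_d'(0)|=d$ for odd $d$, we have $K_m(y_m)=y_m$. Hence $P_m(\beta_m)\ge e^{a_m/2}y_m^2\ge e^{a_m/2-4}$.

*Off-diagonal terms.* Let $k\ne m$ and $x=a_k-a_m$. The number $y=\beta_m^{h_k}=y_k^{\,e^x}$ satisfies $y\le\exp(-e^x)$ and $|y-y_k|\ge c\min\{1,|x|\}$, with an absolute $c>0$. Since $|T_d|\le1$ on $[-1,1]$,
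$$|P_k(\beta_m)|\le Ce^{a_m/2}\,\frac{\exp(x/2-e^x)}{a_k^2\min\{1,x^2\}}.$$
Moreover,
$$\Lambda|k-m|\le|a_k^2-a_m^2|\le a_k|x|(2+|x|).$$
The function $\exp(x/2-e^x)\max\{1,x^2\}(2+|x|)^2$ is bounded on $\mathbb R$. So, with an absolute constant $C'$,
$$|P_k(\beta_m)|\le\frac{C'e^{a_m/2}}{\Lambda^2(k-m)^2}.$$
For a sufficiently large absolute $\Lambda$, the sum over $k\ne m$ is at most $\frac12e^{a_m/2-4}$. The remaining half of the diagonal bound exceeds $m+4$ for all $m\ge m_0$, once $m_0$ is large. ∎
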